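# Exact interpolation and rate certification for smooth min-max games are undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case analysis of first-order methods relies on constraints that link finitely many points, gradients and function values. We show that no algorithm can describe these constraints exactly for smooth min-max games. Fix rational $0<\mu<L$ and consider $L$-smooth, $\mu$-strongly convex–strongly concave functions. We prove that it is undecidable whether finite rational data can be interpolated, whether a given quadratic constraint is valid, and whether a given stationary first-order method with memory has worst-case rate at most a fixed rational $\rho\in(0,1)$. The number of points, or the size of the method, can be a fixed large constant. Interpolation is also undecidable for strongly monotone Lipschitz operators and several related classes. The results concern exact questions, and the methods in the last one are built for the reduction.

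## 1 Introduction

We study the saddle point problem
$$\min_{x\in\mathbb R^{d_x}}\ \max_{y\in\mathbb R^{d_y}} f(x,y),$$
where $f$ is smooth, strongly convex in $x$ and strongly concave in $y$. These games are a basic test case for the first-order methods used in adversarial learning.

Performance estimation [3, 4] and the automatic search for Lyapunov functions [5, 6, 7] analyze such methods by replacing $f$ with constraints on the oracle answers. Nothing is lost if all data that satisfy the constraints come from a function in the class. For smooth strongly convex minimization, one quadratic inequality per ordered pair of points achieves this [4].

For games, interpolation conditions are known in the non-smooth and the bilinearly coupled cases [2]. For strongly monotone Lipschitz operators, the defining inequalities suffice on two points and fail on three [8]. Rubbens, Hendrickx and Taylor [9] proposed to strengthen such descriptions by means of auxiliary points. The closest work is that of Krivchenko, Gasnikov and Kovalev [1]. They derived stronger constraints for smooth games, used them to improve numerical rate bounds, and left exact interpolation conditions open.

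In this paper, we show that this strengthening cannot be completed. For any fixed rational $0<\mu<L$, the following problems with rational input are undecidable.

1. Is a given finite sequence of points, gradients and values interpolable (Theorem 2)?
2. Does a given inequality of the kind used in [1], on a fixed large number of points, hold for the whole class (Theorem 3)?
3. Is the worst-case linear rate of a given stationary method with memory at most $\rho$ (Theorem 4)?

For smooth strongly convex functions, the first two problems are decidable by [4] and Tarski's theorem [19]. Our first result also covers Lipschitz monotone operators, the cocoercive and blockwise smooth classes of [1, 2], and the blockwise smooth convex functions used to analyze coordinate descent [10].

The proofs exploit the fact that, after a quadratic is subtracted, every function in the class is convex in each variable separately. Finitely many data points can then force the set of critical points to be closed under two prescribed matrices.

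Several ingredients are classical. Self-supporting configurations for separate convexity go back to Aumann and Hart [14] and Tartar [15]. The encoding of Diophantine equations by matrix products is standard [13]. Our smoothing step adapts the envelopes of [16, 17]. Theorem 4 is an analogue of the undecidability theorem of Blondel and Tsitsiklis for the joint spectral radius [11].

## 2 Preliminaries

We write $z=(x,y)$. Norms are Euclidean, or Frobenius for matrices, unless marked otherwise. The closed ball of radius $R$ about the origin is $B_R$. The operator of a differentiable function $f$ is $F_f=(\nabla_xf,-\nabla_yf)$. For $|\mu|<L$, consider the inequalities
$$\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2,\qquad \|F(z)-F(z')\|\le L\|z-z'\|.\tag{1}$$
For $F=F_f$, the first one says that $f-\frac\mu2\|x\|^2+\frac\mu2\|y\|^2$ is convex–concave. We use two classes, defined on the whole space:

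- $\mathcal M_{\mu,L}$: operators that satisfy (1) for all $z,z'$;
- $\mathcal S_{\mu,L}$: functions $f$ with $F_f\in\mathcal M_{\mu,L}$.

Class parameters are rational throughout. Negative $\mu$ is allowed only to cover cocoercive classes.

**Definition 1.** A sequence $\{(z_i,g_i^x,g_i^y,f_i)\}_{i=1}^N$ is *interpolable* in a function class if some member $f$ has $f(z_i)=f_i$ and $\nabla f(z_i)=(g^x_i,g^y_i)$ for all $i$. For an operator class we require only $F(z_i)=(g_i^x,-g_i^y)$.

**Definition 2.** An $N$-point *quadratic constraint* is an inequality
$$\textstyle\sum_i c_if_i+\operatorname{tr}(AG_x)+\operatorname{tr}(BG_y)\ge0,$$
where $G_x$ is the Gram matrix of all $x_i,g_i^x$ and $G_y$ that of all $y_i,g_i^y$. It is *valid* if it holds for every $\mathcal S_{\mu,L}$-interpolable sequence in every dimension.

**Definition 3.** Let $\mu>0$. The state $s$ of a *stationary method* is a finite list of vectors in $\mathbb R^{d_x}$ and in $\mathbb R^{d_y}$. An iteration makes a fixed number of gradient queries. The $x$-part of each query, and each new $x$-vector of the state, is a fixed linear combination of the stored $x$-vectors and the $x$-gradients obtained so far in that iteration. The same holds for $y$. We require $s_*=(x_*,0,\dots,0;y_*,0,\dots,0)$ to be a fixed point, where $z_*$ is the saddle point. The *worst-case rate* is the supremum of $\limsup_k\|s_k-s_*\|^{1/k}$ over all dimensions, all $f\in\mathcal S_{\mu,L}$ and all $s_0$.

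We use two standard facts. First, a real function $\varphi$ has a $K$-Lipschitz gradient if and only if both $\frac K2\|z\|^2\pm\varphi$ are convex. Second, if such a $\varphi$ is also convex, then
$$\|\nabla\varphi(z)-\nabla\varphi(z')\|^2\le K\langle\nabla\varphi(z)-\nabla\varphi(z'),z-z'\rangle.\tag{2}$$

Undecidability enters through the following result.

**Theorem 1** (Davis–Putnam–Robinson–Matiyasevich [12])**.** *For every recursively enumerable set $S\subset\mathbb N=\{0,1,\dots\}$ there is an integer polynomial $P$ such that $\theta\in\mathbb N$ belongs to $S$ if and only if $P(\theta,m)=0$ for some $m\in\mathbb N^J$.*

From now on we fix an integer polynomial $P$ and put
$$\Theta=\{\theta\in\mathbb R:\ |P(\theta,m)|<1\text{ for some }m\in\mathbb N^J\}.$$
By Theorem 1, we may choose $P$ so that $\Theta\cap\mathbb N$ is the halting set. Every undecidability statement below uses this choice.

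## 3 Auxiliary results

### 3.1 Biconvex perturbations of a quadratic game

Put
$$f_0(x,y)=\tfrac\mu2\|x\|^2-\tfrac L2\|y\|^2,\qquad c=L+\mu>0.$$
A function is *biconvex* if it is convex in $x$ for each $y$ and convex in $y$ for each $x$. We call $\varphi$ *admissible* if it has a Lipschitz gradient, is convex in $x$, and $\varphi+K\|x\|^2$ is jointly convex for some $K$. Admissible functions are biconvex.

**Lemma 1.** *(a) If $f\in\mathcal S_{\mu,L}$, then $f-f_0$ is biconvex.*

*(b) Suppose that $\varphi$ is convex in $x$, that $\varphi+\frac c2\|x\|^2$ is convex, and that $\nabla\varphi$ is $(L-\mu)$-Lipschitz. Then $f_0+\varphi\in\mathcal S_{\mu,L}$. In particular, $f_0+\varepsilon\varphi\in\mathcal S_{\mu,L}$ for admissible $\varphi$ and all small $\varepsilon>0$.*

*Proof.* Write $f=f_0+\varphi$. Membership in $\mathcal S_{\mu,L}$ is equivalent to four conditions:

- $\varphi$ is convex in $x$;
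- $\frac{L-\mu}2\|y\|^2-\varphi$ is convex in $y$;
- $\varphi+\frac c2\|x\|^2$ is convex;
- $\frac{L-\mu}2\|x\|^2+L\|y\|^2-\varphi$ is convex.

The first and third give (a). In (b), the second and fourth follow from the Lipschitz bound. ∎

**Lemma 2.** *Let $E=(E^x,E^y)$ be either $F-F_{f_0}$ with $F\in\mathcal M_{\mu,L}$, or $F_\varphi$ with $\varphi$ differentiable and biconvex. Consider points $z,z'$.*

*(i) If $y=y'$ and $E^x(z)=E^x(z')=0$, then $E$ is affine on $[z,z']$.*

*(ii) If $x=x'$ and $E(z)=E(z')=0$, then $E=0$ on $[z,z']$.*

*(iii) If $x=x'$, $E(z)=0$ and $\langle E^y(z'),y'-y\rangle=0$, then $E^y(z')=0$.*

*Proof.* Start with operators, and note that $F_{f_0}(z)=(\mu x,Ly)$. In (i), the monotone map $G=F-\mu I$ satisfies $\langle G(z)-G(z'),z-z'\rangle=0$. Let $\bar z$ and $\bar G$ be convex combinations of $z,z'$ and of $G(z),G(z')$ with the same weights. Averaging the monotonicity inequalities against any point $\zeta$ gives $\langle\bar G-G(\zeta),\bar z-\zeta\rangle\ge0$. Letting $\zeta\to\bar z$ from every direction yields $G(\bar z)=\bar G$.

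In (ii), $\|F(z)-F(z')\|=L\|z-z'\|$, so equality in the triangle inequality makes $F$ affine on the segment. In (iii), $\|F(z')-F(z)\|^2=L^2\|z'-z\|^2+\|E(z')\|^2$, so $E(z')=0$.

Now let $E=F_\varphi$. In (i), both $x$ and $x'$ minimize $\varphi(\cdot,y)$. Hence $\varphi$ is constant and $\nabla_x\varphi=0$ on the segment. There, $\langle\nabla_y\varphi,u\rangle$ is the limit of the convex functions $(\varphi(\cdot,y+su)-\varphi(\cdot,y))/s$ as $s\downarrow0$. It is convex for both $u$ and $-u$, so it is affine. Exchanging the variables proves (ii). In (iii), $y$ minimizes $\varphi(x,\cdot)$, and convexity gives $\varphi(x,y)\ge\varphi(x,y')$. Thus $y'$ is also a minimizer. ∎

**Lemma 3** (Smoothing)**.** *Let $U$ be continuous and biconvex on $B_{2R}$ and vanish on a nonempty set $Z\subset B_R$. Let $q:Z\to\mathbb R^{d_y}$ be bounded, and suppose that*
$$U(z')\le\langle q(z),y'-y\rangle+K\|z'-z\|^2\qquad(z\in Z,\ z'\in B_{2R}).\tag{3}$$
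*Then there is an admissible $\varphi$ with $\varphi\ge U$ on $B_{2R}$, and with $\varphi=0$ and $\nabla\varphi=(0,q)$ on $Z$.*

*Proof.* Take $\Lambda>0$ so large that $\Lambda(\|z\|-3R/2)>U$ near the boundary of $B_{2R}$. Replace $U$ by the maximum of these two functions in the ball, and by the first one outside it. The result is biconvex on the whole space and vanishes on $Z$. For $z\in Z$ we have $\|z'\|-3R/2\le\|z'-z\|-R/2$. So (3) holds for all $z'$ after $K$ is increased. Define
$$U_1(x,y)=\sup_{u}\big[U(x+u,y)-2K\|u\|^2\big],\qquad \varphi(z)=\sup_\zeta\mathbb E\big[U_1(z+\zeta)-2K\|\zeta\|^2\big],$$
where $\zeta$ ranges over finitely supported random vectors with mean zero.

The function $U_1$ is convex in $x$. Moreover,
$$U_1+2K\|x\|^2=\sup_{x'}\big[U(x',y)+4K\langle x,x'\rangle-2K\|x'\|^2\big]$$
is jointly convex. Both properties survive translations, averages and suprema, so $\varphi$ has them too.

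For $z\in Z$, put $T_z(z')=\langle q(z),y'-y\rangle+2K\|z'-z\|^2$. Then (3) gives $U_1\le T_z$. Now $\varphi-2K\|\cdot\|^2$ is the concave envelope of $U_1-2K\|\cdot\|^2$, and $T_z-2K\|\cdot\|^2$ is affine. Therefore $U\le\varphi\le T_z$. It follows that $\varphi$ is finite and has a $4K$-Lipschitz gradient. Since $T_z$ touches $\varphi$ from above at $z$, their values and gradients agree there. ∎

### 3.2 Chains of convex functions

A *chain* is a finite list of nonnegative sublinear functions $\psi_j$, indexed by consecutive integers, with $2\psi_j\le\psi_{j-1}+\psi_{j+1}$ at every interior index. Its *interpolant* $\psi(x,t)$ equals $\psi_j(x)$ at $t=j$ and is affine in $t$ between indices. Beyond an end index $j$ it equals $(1+|t-j|)\psi_j(x)$. The interpolant is nonnegative, locally Lipschitz and biconvex. Hence $\psi^2$ is biconvex and satisfies (3) with $q=0$ at the zeros of $\psi$.

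Let $d=4n$ and write $x=(a_1,a_2,b_1,b_2)\in\mathbb R^d$ with blocks in $\mathbb R^n$. Put $A_1k=(0,0,k,0)$ and $A_2k=(0,0,0,k)$. Define the subspaces
$$W_2=A_1\mathbb R^n,\qquad W_1=\{a_1+b_1=0,\ b_2=0\},$$
$$W_{-2}=A_2\mathbb R^n,\qquad W_{-1}=\{a_2+b_2=0,\ b_1=0\}.$$

**Lemma 4.** *Let $V:\mathbb R^n\to[0,\infty)$ and $\psi_0:\mathbb R^d\to[0,\infty)$ be sublinear, with*
$$\psi_0(A_lk)\ge2V(k)\quad(l=1,2),\qquad 2\psi_0(a_1,a_2,0,0)\le V(a_1)+V(a_2).\tag{4}$$
*For suitable $\Lambda_1,\Lambda_2>0$, the functions*
$$\psi_1=V(a_1+b_1)+\Lambda_1\|b_2\|,\quad\psi_{-1}=V(a_2+b_2)+\Lambda_1\|b_1\|,\quad\psi_{\pm2}=\Lambda_2\operatorname{dist}(x,W_{\pm2})$$
*form a chain together with $\psi_0$. For $j\ne0$, the function $\psi_j$ vanishes on $W_j$.*

*Proof.* Finite sublinear functions are Lipschitz. By (4), $2\psi_0-V(a_1+b_1)-V(a_2+b_2)$ is nonpositive when $b_1=b_2=0$. So it is at most $\Lambda_1(\|b_1\|+\|b_2\|)$ for some $\Lambda_1$. Again by (4), the Lipschitz function $2\psi_{\pm1}-\psi_0$ is nonpositive on $W_{\pm2}$, which gives $\Lambda_2$. ∎

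### 3.3 Correspondence between Diophantine equations and matrix products

For a word $\omega$ in the letters $1,2$, let $M_\omega$ be the corresponding product of matrices $M_1,M_2$. The empty word gives the identity. Standard basis vectors are denoted by $e_i$.

**Lemma 5.** *There are rational $n\times n$ matrices $M_1,M_2$ of operator norm at most $1$, and a vector $v(\theta)$ of rational functions over $\mathbb Q$ with $\|v(\theta)\|\le1$ on $\mathbb R$, such that:*

*(a) if $\theta\notin\Theta$, then $\langle e_1,M_\omega v(\theta)\rangle\le0$ for every $\omega$;*

*(b) if $\theta\in\Theta$, then some $M_\omega v(\theta)$ is a positive multiple of $e_1$.*

*Proof.* Let $Q=1-P^2$. Let $\mathcal P$ be the space of polynomials in $m$ of degree at most $2\deg P$, with the monomial basis starting from $1$. Let $T_i$ be the shift $m_i\mapsto m_i+1$ for $1\le i\le J$. Let $T_0$ send a polynomial to its constant term. On $\mathcal P^{J+1}$, take $M_1=\operatorname{diag}(T_0,\dots,T_J)$, let $M_2$ permute the blocks cyclically, and put $v(\theta)=(Q(\theta,\cdot),0,\dots,0)$.

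Each $M_\omega v(\theta)$ has at most one nonzero block. That block is $Q(\theta,\cdot+m)$ or the constant $Q(\theta,m)$, for some $m\in\mathbb N^J$. So the first coordinate is $0$ or $Q(\theta,m)$. For every $m$, the vector $Q(\theta,m)e_1$ is reached by performing the shifts and then $T_0$. This proves (a) and (b). To obtain the norm bounds, divide the matrices by a large integer, and divide $v$ by a large integer times a power of $1+\theta^2$. ∎

## 4 Undecidability of the constraints for smooth convex–concave functions

We begin with interpolation. One family of data handles functions and operators at once.

**Theorem 2.** *Let $|\mu|<L$. There are $N$, $d$ and $N$-point sequences $\mathcal A(\theta)$ in $\mathbb R^d\times\mathbb R^2$, whose entries are rational functions of $\theta$ over $\mathbb Q$, such that:*

*(a) if $\theta\notin\Theta$, then $\mathcal A(\theta)$ is $\mathcal S_{\mu,L}$-interpolable;*

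*(b) if $\theta\in\Theta$, then $\mathcal A(\theta)$ is not even $\mathcal M_{\mu,L}$-interpolable.*

*Consequently, for some fixed $N$ and $d$, interpolability of rational data is undecidable in each of the two classes.*

*Proof.* **The data.** With the objects of Lemma 5, put
$$V(k)=\sup_\omega\langle e_1,M_\omega k\rangle_+.$$
This function is finite and sublinear, with $V(M_lk)\le V(k)$ and $V(e_1)=1$. Also $V(v(\theta))=0$ for $\theta\notin\Theta$. Define
$$\psi_0(x)=2V\big(b_1+b_2+\tfrac14M_1a_1+\tfrac14M_2a_2\big),$$
and let $W_0$ be the subspace on which the argument of $V$ vanishes. Conditions (4) hold, so Lemma 4 gives a chain $\psi_{-2},\dots,\psi_2$.

Fix a rational $\delta\in(0,1/(2\Lambda_2)]$ and let $\bar x=A_1e_1+\delta A_2e_1$. Then $2\psi_2(\bar x)\le1\le\psi_1(\bar x)$, so $2\psi_2-\psi_1\le0$ on the ray $\mathbb R_+\bar x$. For large $\Lambda_3$, the function $\psi_3=\Lambda_3\operatorname{dist}(\cdot,\mathbb R_+\bar x)$ therefore extends the chain.

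Write $y=(t,\sigma)$. The points of $\mathcal A(\theta)$ are:

- $(\pm\xi,j,0)$ for $-2\le j\le2$, where $\xi$ runs over a rational basis of $W_j$;
- the point $(A_1v(\theta),0,0)$;
- the points $(0,3,0)$ and $(\bar x,3,0)$.

We prescribe the values and gradients of $f_0$, with one change: at $(\bar x,3,0)$, the derivative in $\sigma$ is increased by a rational $\varepsilon>0$. This number is fixed below, independently of $\theta$.

**Proof of (a).** Let $B_R$ contain all data points for all $\theta$, and let $\psi$ be the interpolant of $\psi_{-2},\dots,\psi_3$. Take a smooth $\chi$ with $\chi(t)=0$ for $t\le9/4$ and $\chi(t)=1$ for $t\ge11/4$. Put $\ell(t)=5R^2-t^2$. On $B_{2R}$, define
$$U=\psi(x,t)^2+(t-2)_+^2\,\psi_3(x)^2+\frac{\sigma^2}{\ell(t)}+\delta'\sigma\langle\bar x,x\rangle\chi(t).$$
It is convex in $x$. We claim that it is convex in $y$ for small $\delta'>0$.

The first two terms are convex in $y$. So is the third, since its second derivative in the direction $(\alpha,\beta)$ is
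$$\frac2\ell\Big(\beta-\frac{\sigma\ell'}{\ell}\alpha\Big)^2+\frac{2\sigma^2\alpha^2}{\ell^2}.$$
The last term is affine in $y$ for $t<9/4$ and for $t>11/4$. It remains to consider the strip $2<t<3$.

There the first two terms contribute $2[(\psi_3-\psi_2)^2+\psi_3^2]\alpha^2$. The functions $\psi_2,\psi_3$ are positively homogeneous and vanish together only at the origin. So the first three terms contribute at least $c_1(\|x\|^2\alpha^2+\sigma^2\alpha^2+\beta^2)$ for some $c_1>0$. The last term contributes $\delta'\langle\bar x,x\rangle(2\chi'\alpha\beta+\sigma\chi''\alpha^2)$. For small $\delta'$ this is at most the preceding bound in absolute value, which proves the claim.

Apply Lemma 3 with
$$Z=\{(x,j,0)\in B_R:\ j\in\{-2,\dots,3\},\ \psi_j(x)=0\},\qquad q=(0,\delta'\langle\bar x,x\rangle\chi(j)).$$
Condition (3) holds because the first two terms of $U$ are squares of Lipschitz functions that vanish on $Z$, and the other two are smooth. We obtain an admissible $\varphi$ that does not depend on $\theta$. Fix a rational $\varepsilon>0$ so small that
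$$f=f_0+\frac{\varepsilon}{\delta'\|\bar x\|^2}\,\varphi\in\mathcal S_{\mu,L}.$$
If $\theta\notin\Theta$, all data points lie in $Z$, and $f$ interpolates $\mathcal A(\theta)$.

**Proof of (b).** Suppose that $F\in\mathcal M_{\mu,L}$ interpolates $\mathcal A(\theta)$, and let $E=F-F_{f_0}$. For $|j|\le2$, the set $\{x:E(x,j,0)=0\}$ is convex by Lemma 2(i), and it contains the origin. Let $C_j$ be the convex cone that it generates. The data give $W_j\subset C_j$. Applying Lemma 2(ii) to a small multiple of a vector gives
$$C_{j-1}\cap C_{j+1}\subset C_j\qquad(|j|\le1).$$

Consider the cone $\mathcal K=\{k:A_1k\in C_0\}$, which contains $0$ and $v(\theta)$. Since $A_2k-A_1k\in W_0$, we also have $A_2\mathcal K\subset C_0$. Take $k_1,k_2\in\mathcal K$. Then
$$A_1k_1\in C_0\cap C_2\subset C_1,\qquad A_2k_2\in C_0\cap C_{-2}\subset C_{-1}.$$
Add $(k_1,k_2,-k_1,0)\in W_1$ to the first vector and $(k_1,k_2,0,-k_2)\in W_{-1}$ to the second. This gives
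$$(k_1,k_2,0,0)\in C_1\cap C_{-1}\subset C_0.$$
The last vector differs from $\frac14A_1(M_1k_1+M_2k_2)$ by an element of $W_0$. Hence $M_1k_1+M_2k_2\in\mathcal K$, and $\mathcal K$ is invariant under both matrices.

If $\theta\in\Theta$, Lemma 5(b) now gives $e_1\in\mathcal K$, and so $\bar x\in C_0$. Thus $E(s\bar x,0,0)=0$ for some $s\in(0,1]$. On the other hand, Lemma 2(i) applied to the last two data points gives $E^y(s\bar x,3,0)=(0,-s\varepsilon)$. This contradicts Lemma 2(iii). ∎

**Corollary 1.** *For a suitable fixed number of points and fixed dimensions, interpolability is undecidable in each of the following classes:*

*(a) $\mu$-strongly monotone, $1/L$-cocoercive operators with $0<\mu<L$, and the class $\mathcal S^{cc}_{\mu,L}$ of functions with such an operator;*

*(b) functions that are $\mu_x$-strongly convex and $L_x$-smooth in $x$, and $\mu_y$-strongly concave and $L_y$-smooth in $y$, with each partial gradient $L_{xy}$-Lipschitz in the other variable, where $0\le\mu_x<L_x$, $0\le\mu_y<L_y$ and $L_{xy}>0$;*

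*(c) differentiable convex functions that are $L_x$-smooth in $x$ and $L_y$-smooth in $y$, where $L_x,L_y>0$.*

*Proof.* For (a), use the shift from [1]: $F$ is in the class if and only if $F-\frac L2I\in\mathcal M_{\mu-L/2,\,L/2}$. For (b), replace $f_0$ by $\frac{\mu_x}2\|x\|^2-\frac{L_y}2\|y\|^2$. Then $f-f_0$ is biconvex for every $f$ in the class, and adding a small multiple of an admissible function to $f_0$ gives a member. The proof of Theorem 2 applies with the second case of Lemma 2. For (c), argue in the same way with $f_0=\frac{L_x}2\|x\|^2+\frac{L_y}2\|y\|^2$ and with $f_0-f$ in place of $f-f_0$. ∎

The next statement limits two ways of going beyond the constraints of [1]: transcendental formulas and auxiliary points. For $\mu\ge0$, every function in $\mathcal S_{\mu,L}$ satisfies the following inequalities [1], where $g_i=(g_i^x,g_i^y)$:
$$\|g_i-g_j\|\le L\|z_i-z_j\|,\qquad f_i-f_j-\langle g^x_j,x_i-x_j\rangle-\langle g^y_i,y_i-y_j\rangle\ge\tfrac\mu2\|z_i-z_j\|^2.\tag{5}$$
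We say that additional points *refute* a sequence if no choice of their values and gradients makes (5) hold for all pairs.

**Corollary 2.** *Let $0\le\mu<L$.*

*(a) For some number of points and some dimensions, the set of $\mathcal S_{\mu,L}$-interpolable sequences is not definable in any o-minimal expansion of the real field. In particular, by [18], no finite formula built from polynomials, $\exp$, $\log$, inequalities and real quantifiers describes it.*

*(b) Every non-interpolable sequence is refuted by finitely many points. No computable function of a rational sequence bounds their number, even if finitely many valid rational quadratic constraints are added to (5).*

*Proof.* (a) Take $P=3(\theta-m)$. Definability of the interpolable set would make $\Theta$ definable. But $\Theta$ has infinitely many connected components.

(b) Take a countable dense set that contains the data points. By (5), the value and gradient at each of its points are confined to a compact set. If no finite subset refutes the data, compactness gives an assignment that satisfies (5) on the whole dense set. The inequalities for $(i,j)$ and $(j,i)$ imply (1) and
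$$|f_i-f_j-\langle g_j,z_i-z_j\rangle|\le2L\|z_i-z_j\|^2.$$
So the assignment extends by continuity to a member of $\mathcal S_{\mu,L}$. Finally, refutability by a given number of points is decidable by Tarski's theorem [19]. A computable bound would therefore contradict Theorem 2. ∎

We turn to the validity of constraints. The key is a Jensen-type inequality whose truth depends on $\theta$.

**Lemma 6.** *Let $p=A_1v(\theta)$. There are rational points $(\xi_i,t_i)\in\mathbb R^d\times\{-2,\dots,2\}$, $1\le i\le N_0$, independent of $\theta$, and rational functions $w_i=w_i(\theta)$ over $\mathbb Q$, with the following properties.*

*(a) If $\theta\notin\Theta$, then $w_i\ge0$, $\sum w_i=1$, $\sum w_i(\xi_i,t_i)=(p,0)$, and every biconvex $\varphi:\mathbb R^d\times\mathbb R\to\mathbb R$ satisfies*
$$\textstyle\varphi(p,0)\le\sum_iw_i\varphi(\xi_i,t_i).\tag{6}$$

*(b) If $\theta\in\Theta$, there is an admissible $\varphi_*$ with $\varphi_*(sp,0)>0$ for $0<s\le1$, whose value and gradient vanish at all $(\xi_i,t_i)$ and at $(0,j)$ for $j=-2,\dots,2$.*

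*Proof.* Put $Bk=(M_1k/2,M_2k/2,0,0)$ and
$$H=\{x:\ 4a_l+M_l(b_1+b_2)=0\ (l=1,2),\ \ \langle e_1,b_1+b_2\rangle\le0\}.$$
This is a half-space of a rational subspace. In each of $H,W_{\pm1},W_{\pm2}$, choose a rational simplex that contains the intersection of that set with $B_3$. Place the simplex of $H$ at level $t=0$ and that of $W_j$ at level $t=j$. Let $(\xi_i,t_i)$ be all their vertices.

Let $j_1=1$ and $j_2=-1$. For $l,l'\in\{1,2\}$, midpoint convexity gives
$$\begin{aligned}
2\varphi(A_lk,0)&\le\varphi(2A_lk-Bk,0)+\varphi(Bk,0),\\
2\varphi(Bk,0)&\le\varphi(Bk,1)+\varphi(Bk,-1),\\
2\varphi(Bk,j_{l'})&\le\varphi(2Bk-A_{l'}M_{l'}k,\,j_{l'})+\varphi(A_{l'}M_{l'}k,\,j_{l'}),\\
2\varphi(A_{l'}M_{l'}k,\,j_{l'})&\le\varphi(A_{l'}M_{l'}k,\,2j_{l'})+\varphi(A_{l'}M_{l'}k,\,0).
\end{aligned}$$
Suppose that $\|k\|\le1$ and $\langle e_1,k\rangle\le0$. In the first, third and fourth lines, the first point on the right lies in the simplex at its level. Bound its value by the values at the vertices, using barycentric coordinates. Combining the four lines, we get
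$$\varphi(A_lk,0)\le\sum_i\beta_{l,i}(k)\varphi(\xi_i,t_i)+\frac1{16}\sum_{l'=1}^2\varphi(A_{l'}M_{l'}k,0).\tag{7}$$
Here the $\beta_{l,i}$ are affine functions on $\mathbb R^n$ with rational coefficients. Their sum over $i$ is $7/8$, and they are nonnegative for the $k$ just described. For every $\theta$, with $v=v(\theta)$, define
$$\bar v=\tfrac78\big(I-\tfrac1{16}(M_1+M_2)\big)^{-1}v,\qquad w_i=\beta_{1,i}(v)+\tfrac1{14}\sum_{l=1}^2\beta_{l,i}(M_l\bar v).$$

(a) By Lemma 5(a), inequality (7) applies to every $k=M_\omega v$, so we can iterate it. After $r$ rounds the remainder has total weight $8^{-r}$. It tends to zero because $\varphi(\cdot,0)$ is bounded on $B_1$. The limiting coefficient of $\varphi(\xi_i,t_i)$ is
$$\beta_{1,i}(v)+\tfrac1{16}\sum_l\sum_\omega16^{-|\omega|}\beta_{l,i}(M_lM_\omega v)\ge0.$$
The weights $16^{-|\omega|}$ sum to $8/7$, and the weighted mean of the vectors $M_\omega v$ is $\bar v$. So this coefficient equals $w_i$, which proves (6). The two identities follow by applying (6) to affine functions and their negatives.

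(b) Now take $V(k)=\sup_\omega16^{-|\omega|}\langle e_1,M_\omega k\rangle_+$. Then $V(v)>0$ and $V(k)\le\langle e_1,k\rangle_++\frac1{16}\sum_lV(M_lk)$. Hence
$$\psi_0(x)=2\langle e_1,b_1+b_2\rangle_++\tfrac18\sum_{l=1}^2V\big(4a_l+M_l(b_1+b_2)\big)$$
satisfies (4). It vanishes on $H$ and is positive at $p$. Let $\psi$ be the interpolant of the chain from Lemma 4. Apply Lemma 3 to $U=\psi^2$, with $q=0$ and with $Z$ the zero set of $\psi$ in a large ball. ∎

**Theorem 3.** *Let $|\mu|<L$. For some fixed $N$, the set of valid $N$-point quadratic constraints with rational coefficients is not recursively enumerable. In particular, validity is undecidable, and every sound proof system with algorithmically checkable proofs misses some valid constraint.*

*Proof.* Put $(\xi_0,t_0)=(p,0)$ and $w_0=-1$. Take arbitrary points $z_0,\dots,z_{N_0}$ and $d$ further points. Let the $x$-parts of the latter be the columns of a matrix $X$, and let $u$ be the $y$-part of the last one. With $\hat z_i=(X\xi_i,t_iu)$ and $\varphi=f-f_0$, consider the quadratic constraint
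$$\sum_{i=0}^{N_0}\Big(w_i\big[\varphi(z_i)+\langle\nabla\varphi(z_i),\hat z_i-z_i\rangle\big]+L\|\hat z_i-z_i\|^2\Big)\ge0.$$

Let $\theta\notin\Theta$. Since $|w_i|\le1$ and $\nabla\varphi$ is $2L$-Lipschitz, the left side is at least $\sum_iw_i\varphi(\hat z_i)$. This sum is nonnegative by (6), applied to $(\xi,t)\mapsto\varphi(X\xi,tu)$.

Let $\theta\in\Theta$. Then the constraint fails for $X=I$, $u=1$, $z_i=\hat z_i$ and $f=f_0+\varepsilon\varphi_*$ with small $\varepsilon>0$. Thus the complement of the halting set reduces to validity. ∎

## 5 Application: certifying linear convergence

### 5.1 Description and result

The semidefinite programs of [1, 6, 7] try to certify that a method converges at a given rate. We show that no procedure can certify all true claims of this form.

**Theorem 4.** *Let $0<\mu<L$ and let $\rho\in(0,1)$ be rational. There is a family of stationary methods, with fixed memory size and a fixed number of queries per iteration, whose coefficients are rational functions of $\theta$ over $\mathbb Q$, such that:*

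*(a) if $\theta\notin\Theta$, then $\|s_k-s_*\|\le\rho^k\|s_0-s_*\|$ for all $f\in\mathcal S_{\mu,L}$, all $s_0$ and all $k$;*

*(b) if $\theta\in\Theta$, there are $f\in\mathcal S_{\mu,L}$, $s_0\ne s_*$ and $r>\rho$ with $\|s_k-s_*\|=r^k\|s_0-s_*\|$ for all $k$.*

*Consequently, the set of rational stationary methods with worst-case rate at most $\rho$ is not recursively enumerable, and in particular it is undecidable.*

For (b), we insert small perturbations of $f_0$ at many places and scales. Fix $R>2$ such that all $(\xi_i,t_i)$ lie in the interior of $B_R\subset\mathbb R^d\times\mathbb R$.

**Lemma 7.** *There are $\varepsilon_1,\varepsilon_2>0$ with the following property. Let $\pi$ be differentiable and convex in $x$, with $\pi+\frac c2\|x\|^2$ convex. Suppose that $|\pi|$, $\|\nabla\pi\|$ and the Lipschitz constant of $\nabla\pi$ are at most $\varepsilon_2$ on $B_{4R}$. Then some $\Pi$ satisfies the hypotheses of Lemma 1(b), equals $\pi$ plus a constant on $B_R$, and equals $\varepsilon_1\|z\|^2$ outside $B_{4R}$.*

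*Proof.* Take a smooth convex nondecreasing function $m$ that is constant on $[0,R^2]$ and has $m(s)=s$ for $s\ge4R^2$. Take a smooth cutoff $\chi$ that equals $1$ on $B_{3R}$ and is supported in the interior of $B_{4R}$. Put $\Pi=\varepsilon_1m(\|z\|^2)+\chi\pi$. Both convexity conditions hold on $B_{3R}$. Outside $B_{2R}$, the function $\Pi$ is locally convex if $\varepsilon_2/\varepsilon_1$ is small. The Lipschitz bound holds if $\varepsilon_1$ is also small. ∎

### 5.2 The method and its analysis

**Parameters.** Fix a rational $\lambda\in(0,1)$ so small that Lemma 7 applies to all the functions
$$\pi_a(x,t)=\tfrac c2\big(\|x-(\lambda-s)te_a\|^2-\|x\|^2\big),\qquad1\le a\le d,\quad0<s<\lambda.\tag{8}$$
Let $\mathcal G$ be the group of signed $d\times d$ permutation matrices. The index $\alpha$ ranges over $\mathcal G\cup\{1,\dots,d\}$. Choose rational $\tau$ and $\tau_\alpha$ so that the intervals $[\tau_\alpha-4R,\tau_\alpha+4R]$ are disjoint and lie in $(\rho\tau,\tau)$. None of these choices depends on $\theta$.

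**The iteration.** The state is $(z,X,u)$, with $X\in\mathbb R^{d_x\times d}$ and $u\in\mathbb R^{d_y}$. By (1), the step $z\mapsto z-(\mu/L^2)F_f(z)$ is a contraction. We update $z$ by enough such steps to contract by the factor $\rho$. The rest of the state is updated by
$$(X,u)^+=\rho\Big((X,u)-\eta\sum_\alpha G^\alpha\Big),\tag{9}$$
where $\eta>0$ is fixed below. The term $G^\alpha$ is computed around the base point $z^\alpha=z+(0,\tau_\alpha u)$. To define it, put
$$\varphi=f-f_0,\qquad h=f+\tfrac L2\|z\|^2=\varphi+\tfrac c2\|x\|^2.$$
The function $h$ is convex and has a $2L$-Lipschitz gradient.

For $a\in\{1,\dots,d\}$, let
$$T=\nabla h\big(z^a+(\lambda Xe_a,u)\big)-\nabla h(z^a),\qquad G^a=(\lambda T^xe_a^\top,\ T^y).$$

For $Q\in\mathcal G$, write $z^Q=(x,y)$, $Y=XQ$ and $\gamma(\xi,t)=\nabla_x\varphi(x+Y\xi,\,y+tu)$. For $1\le i\le N_0$, let
$$\delta_i=\gamma(\xi_i,t_i)-\gamma(0,t_i),\qquad\nu_i=\gamma(0,t_i)-\gamma(0,0).$$
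Also let
$$\delta_0=\gamma(p/2,0)-\gamma(0,0),\qquad\Delta=\nabla_y\varphi(x,y+2u)-\nabla_y\varphi(x,y-2u),$$
and put
$$G^Q=\Big(\Big[\sum_{i\ge1}\big((1+w_i)\delta_i+w_i\nu_i\big)\xi_i^\top-\tfrac14\delta_0p^\top\Big]Q^\top,\ \ 3\Delta\Big).$$
All $G^\alpha$ vanish when $(X,u)=0$, so this is a method in the sense of Definition 3.

*Proof of Theorem 4(a).* We show that
$$\|G^\alpha\|^2\le C\langle G^\alpha,(X,u)\rangle,\tag{10}$$
with $C$ independent of $\theta\notin\Theta$, of $f$ and of the dimensions. For $\alpha=a$, this follows from (2) applied to $h$.

For $\alpha=Q$, let $\tilde\varphi(\xi,t)=\varphi(x+Y\xi,\,y+tu)$. Convexity in each variable gives
$$\begin{aligned}
\tilde\varphi(p,0)&\ge\tilde\varphi(0,0)+\langle\gamma(0,0)+\tfrac12\delta_0,\ Yp\rangle,\\
\tilde\varphi(\xi_i,t_i)&\le\tilde\varphi(0,t_i)+\langle\gamma(0,0)+\nu_i+\delta_i,\ Y\xi_i\rangle,\\
\tilde\varphi(0,t_i)&\le\tilde\varphi(0,0)+t_i\,\partial_t\tilde\varphi(0,0)+2\langle\Delta,u\rangle.
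\end{aligned}$$
Insert these bounds in (6) and use the identities of Lemma 6(a). We obtain
$$\tfrac12\langle\delta_0,Yp\rangle\le\sum_{i\ge1}w_i\langle\delta_i+\nu_i,Y\xi_i\rangle+2\langle\Delta,u\rangle.$$
Therefore
$$\langle G^Q,(X,u)\rangle\ge\sum_{i\ge1}\langle\delta_i,Y\xi_i\rangle+\tfrac14\langle\delta_0,Yp\rangle+\langle\Delta,u\rangle.$$
Apply (2) to $\varphi$ with $y$ fixed, and to $h$ at pairs of points with the same $x$-part. This gives
$$\|\delta_i\|^2\le L\langle\delta_i,Y\xi_i\rangle,\qquad\|\delta_0\|^2\le L\langle\delta_0,Yp\rangle,\qquad\max\{\|\nu_i\|^2,\|\Delta\|^2\}\le8L\langle\Delta,u\rangle.$$
Since $0\le w_i\le1$ and $\|p\|\le1$, inequality (10) follows.

The sum $\sum_\alpha G^\alpha$ satisfies (10) with a larger constant $C'$. Fix a rational $\eta\in(0,2/C']$. Expanding the square in (9) gives $\|(X,u)^+\|\le\rho\|(X,u)\|$. Together with the contraction of $z-z_*$, this proves (a). ∎

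*Proof of Theorem 4(b).* Take $d_x=d$ and $d_y=1$, and let $\varphi_*$ come from Lemma 6(b). Put $g=\nabla_x\varphi_*(p/2,0)$. Convexity gives $\langle g,p/2\rangle\ge\varphi_*(p/2,0)>0$. Averaging over signed permutations yields
$$\tfrac14\sum_{Q\in\mathcal G}Qgp^\top Q^\top=bI,\qquad b=\frac{|\mathcal G|\langle g,p\rangle}{4d}>0.$$
For $s\in(0,\lambda)$, set
$$\varepsilon=\frac{cs\big(\lambda+d(\lambda-s)\big)}{b},\qquad r=\rho\big(1+\eta\,d\,cs(\lambda-s)\big)>\rho.$$
Fix $s$ so small that Lemma 7 applies to $\pi_Q(x,t)=\varepsilon\varphi_*(Q^\top x,t)$ for all $Q$, and that all intervals $[\tau_\alpha-4R,\tau_\alpha+4R]$ lie in $(r\tau,\tau)$. In particular, $r<1$. Take $\pi_a$ from (8), let $\Pi_\alpha$ be the functions given by Lemma 7, and define
$$\varphi(z)=\varepsilon_1\|z\|^2+\sum_{k\ge0}\sum_\alpha r^{2k}\big(\Pi_\alpha-\varepsilon_1\|\cdot\|^2\big)\big(r^{-k}z-(0,\tau_\alpha)\big).$$

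The summands are supported in disjoint balls that avoid the origin. On each ball, $\varphi$ is a translated and rescaled copy of $\Pi_\alpha$ plus an affine function of $t$. The hypotheses of Lemma 1(b) are local, so they hold for every partial sum. They can all be written as convexity conditions, so they pass to the uniform limit. The bound $|\varphi(z)|\le\frac{L-\mu}2\|z\|^2$ passes to the limit as well. Thus $f=f_0+\varphi$ lies in $\mathcal S_{\mu,L}$ and has saddle point $0$.

Suppose that the state is $(z,X,u)=(0,r^kI,r^k)$. Then $z$ stays at $0$. The queries for $G^\alpha$ lie in the interior of the ball of radius $r^kR$ about $(0,r^k\tau_\alpha)$. For $Q\in\mathcal G$, Lemma 6(b) gives $\delta_i=\nu_i=0$ for $i\ge1$, $\Delta=0$ and $\delta_0=r^k\varepsilon Qg$. For $a\in\{1,\dots,d\}$, formula (8) gives $T=r^kcs\,(e_a,-(\lambda-s))$. Hence
$$\sum_\alpha G^\alpha=r^k\big((\lambda cs-\varepsilon b)I,\ -d\,cs(\lambda-s)\big)=-r^kd\,cs(\lambda-s)\,(I,1).$$
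By (9), the next state is $(0,r^{k+1}I,r^{k+1})$. Starting from $s_0=(0,I,1)$ proves (b). ∎

## 6 Conclusion

For smooth strongly convex–strongly concave functions, no algorithm decides exact interpolability, lists all valid quadratic constraints, or certifies all true linear rates of stationary methods. Interpolation remains undecidable when the function is replaced by a strongly monotone Lipschitz operator. Finite constraint systems such as those of [1] are therefore necessarily relaxations.

The number of points and the dimensions in the reductions are large, and we have not optimized them. The theorems do not rule out approximate characterizations, or exact analyses of particular methods such as Sim-GDA and Alt-GDA. We leave open whether Theorems 3 and 4 have analogues for the operator class $\mathcal M_{\mu,L}$.
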